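\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{\bf LOWER BOUNDS FOR THE SPECTRAL REDUCTION OF NETWORKED SYSTEMS WITH HETEROGENEOUS DYNAMICS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ajayakumar and George test the controllability of a heterogeneous network with nodes of dimension $n$ through eigenvalue problems of order $n$, assuming that the Jordan transformation of the topology commutes with the node dynamics. We ask how small the eigenvalue problems can be without this assumption. The topology, the node types and an inner coupling matrix of rank $h\ge1$ are fixed, the node matrices are generic, and any sequence of rational operations and exact eigenvalue computations is allowed. Let $d$ be the largest block size in the finest type-preserving block triangular form of the topology. If $h\le n/2$ or $h\ge 2d+5$, the least order that yields the spectrum is exactly $nd_h$, unless this number is $4$. The integer $d_h\le d$ is read from an explicit determinant. It equals $d$ for $h\ge d+2$ and can be smaller for $h<(d+1)/3$. For undirected networks with $n\ge3$, order $n$ suffices only under the commutation assumption. We also show that, for a topology with a single block and sufficiently large $h$, controllability cannot be split into finitely many weaker algebraic conditions.
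\end{abstract}

\section{Introduction}
The controllability of a linear system can be decided by the rank condition of Kalman \cite{Kalman} or by the eigenvector test of Hautus \cite{Hautus}. For a network of $N$ nodes of dimension $n$, both tests deal with a state matrix of order $Nn$, and neither shows the separate roles of the nodes and of the topology. Much of the theory of networked systems therefore tries to replace this matrix by smaller ones.

Wang et al.\ \cite{Wang} characterized the controllability of networks of identical nodes through matrix equations. Hao et al.\ \cite{Hao} gave a test for diagonalizable topologies that needs only eigenvectors of matrices of order $n$, and Xue and Roy \cite{Xue} studied the obstruction caused by eigenvalues that these matrices share. Heterogeneous networks were treated by Xiang et al.\ \cite{Xiang} and by Thomas et al.\ \cite{Thomas}. Ajayakumar and George \cite{AG} carried the reduction to order $n$ over to a heterogeneous class. Let $TCT^{-1}$ be the Jordan form of the topology matrix $C$, and suppose that $T\otimes I$ commutes with the block diagonal matrix of the node dynamics. Then the spectrum of the network consists of the spectra of $N$ matrices $A_i+\lambda_iH$ \cite[Theorem 4.1]{AG}. Under a further assumption on the Jordan blocks, controllability splits into conditions on these matrices \cite[Theorem 4.2]{AG}. Larger blocks are used in the study of synchronization, through the simultaneous block diagonalization of Irving and Sorrentino \cite{Irving} and Zhang and Motter \cite{ZM}, and the block triangularization of Brady et al.\ \cite{Brady}. These decompositions are finest among changes of the node coordinates. That leaves open whether a procedure of another kind, which may depend nonlinearly on the node matrices, can do better.

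In this paper we prove lower bounds that apply to every exact algebraic procedure. The inner coupling matrix $H$ is fixed and has rank $h\ge1$, and the node matrices are generic subject to a prescribed pattern of equalities. Let $\omega$ be the least order of eigenvalue problems from which the spectrum can be computed, and let $d$ be the largest block size in the finest block triangular form of $C$ that respects the pattern.
\begin{enumerate}
\item We define an integer $d_h\le d$ and prove that $\omega=nd_h$ if $h\le n/2$ or $h\ge2d+5$, unless $nd_h=4$. This covers every $H\neq0$ once $n\ge4d+8$. Block triangularization is thus optimal for $h\ge2d+5$ and $nd\ne4$, but it can be beaten for $h<(d+1)/3$.
\item For an undirected network with $n\ge3$, either the hypothesis of \cite{AG} holds or $\omega\ge2n$. One exceptional node at the end of an undirected path already forces $\omega=Nn$, if $n\ge2$ and $Nn\neq4$.
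\item If $d=N$ and $h$ exceeds an explicit bound, the uncontrollable node matrices form an irreducible variety. Any criterion made of finitely many algebraic conditions then contains one condition that is equivalent to controllability by itself and involves every node matrix.
\end{enumerate}
Galois groups were used to prove the optimality of algorithms by Nist\'er et al.\ \cite{Nister}, and our model of computation is a form of the bounded-degree root model of Bannister et al.\ \cite{Bannister}. We compute the groups by the monodromy method of Harris \cite{Harris}. The closest algebraic result is that of Helton et al.\ \cite[Theorem 3.4 and Remark 3.5]{HKV}: the determinant of an irreducible linear pencil is irreducible on all sufficiently large matrices, with a bound exponential in the size of the pencil. For the pencils of networks we obtain a linear bound, which is optimal up to a constant factor. Irreducibility alone does not give a lower bound on $\omega$, as Example \ref{ex1} shows.

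Section 2 collects the algebraic tools, and Section 3 describes the network and the model of computation. Section 4 proves the bounds, first for general and then for special topologies. Section 5 lists what remains open.

\section{Preliminaries}
The Kronecker product is denoted by $\otimes$ and the symmetric group on $M$ letters by $S_M$. A \emph{section} of a group is a quotient of a subgroup. The \emph{leading form} of a polynomial is its homogeneous part of highest degree. Dimensions are complex, the empty set has dimension $-\infty$, and \emph{generic} means outside a proper algebraic subset.

\begin{lemma}[\cite{Hautus}]\label{pbh}
A pair $(F,G)$ is uncontrollable if and only if $F$ has a left eigenvector $\xi$ with $\xi G=0$.
\end{lemma}

\begin{lemma}[{\cite[Ch.~VII, \S2]{Lang}, \cite{Harris}}]\label{galois}
Let $f(s;y)\in\C[y][s]$ be monic in $s$, where $y=(y_1,\dots,y_q)$, and let $\Gamma$ be its Galois group over $\C(y)$.
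\begin{enumerate}
\item If elements of a field $\mathbb L\supseteq\C$ are substituted for $y$, the Galois group of the resulting polynomial over $\mathbb L$ is a section of $\Gamma$.
\item If $f$ has no repeated factor, $\Gamma$ is the monodromy group of its roots. It is doubly transitive if the variety of triples $(y,s,s')$, with $s\ne s'$ roots of $f(\cdot\,;y)$, is irreducible.
\item Suppose that $f(\cdot\,;y_0)$ has a double root $s_0$, its other roots are simple, and $\nabla_yf(s_0;y_0)\neq0$. Then some arbitrarily small loop near $y_0$ exchanges the two roots near $s_0$ and fixes the others.
\end{enumerate}
\end{lemma}

The next lemma is a standard way of proving that a determinant is irreducible; compare Eisenbud \cite{Eisenbud}.

\begin{lemma}\label{det}
Let $E(x)$ be an $M\times M$ matrix that is affine in $x\in\C^q$ and has nonconstant determinant. Call a vector $v$ free if $x\mapsto E(x)v$ maps onto $\C^M$. Suppose that the pairs $(x,[v])\in\C^q\times\PP^{M-1}$ with $E(x)v=0$ and $v$ not free form a set of dimension at most $q-2$. Then $\det E$ is irreducible.
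\end{lemma}
\begin{proof}
The pairs with $E(x)v=0$ and $v$ free form an affine bundle over an open subset of $\PP^{M-1}$, which is irreducible of dimension $q-1$. By the hypothesis, its projection is dense in the hypersurface $\det E=0$. Hence this hypersurface is irreducible, and at a generic point of it the kernel is a line spanned by a free vector $v$. There $\adj E=v\ell$ for a row vector $\ell\ne0$, so the differential $\ell\,(dE)\,v$ of $\det E$ is nonzero. Thus $\det E$ has no repeated factor.
\end{proof}

The case $q=1$ of the following lemma is contained in a theorem of Cohen \cite{Cohen}. The last step of the proof is the classical biduality argument.

\begin{lemma}\label{curve}
Let $\phi$ be an irreducible polynomial on $\C^q$, and let $Q^0:\C\to\C^q$ be a polynomial map without constant or linear terms. Put $Q(s)=Q^0(s)+s\alpha+\beta$, where $\alpha,\beta\in\C^q$ are indeterminates. If $f=\phi(Q(s))$ is monic of degree $M\ge2$ in $s$, then its Galois group over $\C(\alpha,\beta)$ is $S_M$.
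\end{lemma}
\begin{proof}
Let $Z=\{\phi=0\}$. Replacing $\beta$ by $Q(s)$ is a change of variables, so $f$ is irreducible. For $s\ne s'$ the map $(\alpha,\beta)\mapsto(Q(s),Q(s'))$ is an affine isomorphism. The variety of pairs of distinct roots is therefore isomorphic to $\{s\neq s'\}\times Z\times Z$, and the group is doubly transitive. It remains to find a transposition.

There are $x\in Z$ and $s_0\in\C$ with $\nabla\phi(x)\cdot\ddot Q^0(s_0)\ne0$. Otherwise the derivatives of $\phi$ in all the directions $\ddot Q^0(s_0)$ would be divisible by $\phi$, hence zero. These directions span a space containing $Q^0(s)$, so $f=\phi(s\alpha+\beta)$. This is constant in $s$ when $\alpha=0$, a contradiction.

Choose $\alpha,\beta$ with $Q(s_0)=x$ and $\dot Q(s_0)=0$. Then $f=f_s=0$ and $f_{ss}\ne0$ at $s_0$. Nearby, the equation $f_s=0$ defines a holomorphic function $s=s(\alpha,\beta)$. The function $f(s(\alpha,\beta);\alpha,\beta)$ has gradient $(s\nu,\nu)$, where $\nu=\nabla\phi(Q(s))\neq0$. Its zero set $\mathcal D$ is a smooth local hypersurface on which $s$ is a double root.

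Suppose that there is a second multiple root at every point of $\mathcal D$. On some open part of $\mathcal D$ it is a holomorphic function $s'\neq s$, and we may assume that $x'=Q(s')$ is always smooth or always singular on $Z$. In both cases some $\nu'\ne0$ annihilates $\dot Q(s')$ and the image of $dx'$. In the first case take $\nu'=\nabla\phi(x')$. In the second, $dx'$ has rank at most $q-2$. Since
\[
dx'=\dot Q(s')\,ds'+s'\,d\alpha+d\beta ,
\]
the vector $(s'\nu',\nu')$ annihilates the tangent space of $\mathcal D$. It is therefore proportional to $(s\nu,\nu)$, which gives $s'=s$, a contradiction. So Lemma \ref{galois}(3) applies at some point of $\mathcal D$.
\end{proof}

\section{Model formulation}
We use the model of \cite{AG} and record which nodes are identical. Node $i$ has a \emph{type} $\tau(i)\in\{1,\dots,t\}$ and satisfies
\[
\dot x_i=A_{\tau(i)}x_i+\sum_{j=1}^Nc_{ij}Hx_j+D_{ii}Bu_i,\qquad i=1,\dots,N .
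\]
Here $A_1,\dots,A_t$ and $H\neq0$ are $n\times n$ matrices, $C=[c_{ij}]$ is the topology matrix, $B$ is the input matrix, and the diagonal $0$--$1$ matrix $D$ marks the nodes under control. Let $N_a\ge1$ be the number of nodes of type $a$, and let $P_a$ be the diagonal projection onto them. The state and input matrices of the network are
\[
F=\sum_{a=1}^tP_a\otimes A_a+C\otimes H,\qquad G=D\otimes B .
\]
Everything except the node matrices $A_a$ is fixed, and $h=\rank H$. Complex $C$ and $H$ are allowed, except in Section 4.2.

A subspace of $\C^N$ is \emph{typed} if it is invariant under every $P_a$. The topology is \emph{irreducible} if $0$ and $\C^N$ are its only typed $C$-invariant subspaces. The same then holds for $C^T$. In general, a maximal chain of typed $C$-invariant subspaces gives a matrix $T$, commuting with every $P_a$, such that $TCT^{-1}$ is block triangular after the nodes are reordered. The diagonal blocks are irreducible topologies, and we denote the largest of their sizes by $d$. For distinct $A_1,\dots,A_t$, the matrix $T\otimes I$ commutes with $\sum_aP_a\otimes A_a$ exactly when $T$ commutes with every $P_a$. So the hypothesis of \cite{AG} implies $d=1$.

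For tuples $X=(X_1,\dots,X_t)$ of matrices of order $n$ and $k$ respectively, put
\[
\Psi(X)=\det\Big(\sum_aP_a\otimes X_a-C\otimes H\Big),\qquad
\Phi_k(X)=\det\Big(\sum_aP_a\otimes X_a-C\otimes I_k\Big).
\]
Both have leading form $\prod_a(\det X_a)^{N_a}$. The determinant of a generic matrix is irreducible, so each factor has leading form $c\prod_a(\det X_a)^{\delta_a}$. We call $\sum_a\delta_a$ the \emph{weight} of the factor and define
\[
d_k=\text{the largest weight of an irreducible factor of }\Phi_k .
\]
Both $\Psi$ and $\Phi_k$ are products of the corresponding polynomials of the blocks. Hence $d_k\le d$.

Let $\K$ be the field generated over $\C$ by the entries of the $A_a$, regarded as indeterminates. Let $\Gamma$ be the Galois group over $\K$ of
\[
\chi(s)=\det(sI-F)=\Psi(sI-A_1,\dots,sI-A_t).
\]
By a linear change of variables and Gauss's lemma, an irreducible factor of $\Psi$ of weight $\delta$ gives an irreducible factor of $\chi$ of degree $n\delta$.

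A \emph{computation of order $k$} is a chain of fields $\K=\K_0\subseteq\dots\subseteq\K_r$ in which $\K_{j+1}$ is obtained from $\K_j$ by adjoining an eigenvalue of a matrix over $\K_j$ of order at most $k$. We define $\omega$ as the least $k$ for which some computation of order $k$ contains all eigenvalues of $F$. The number of steps is unlimited. Rational operations are free, and so are the eigenvectors of known eigenvalues. Any quantity that depends only on $C$ and $H$, such as a Jordan form, is free as well. In these terms, \cite[Theorem 4.1]{AG} gives $\omega\le n$.

\begin{lemma}\label{tower}
If $S_M$ is a section of $\Gamma$ and $M\neq4$, then $\omega\ge M$.
\end{lemma}
\begin{proof}
Take a computation of order $k$ that contains the eigenvalues, and let $\mathbb L_j$ be the Galois closure of $\K_j$ over $\K$. Then $\mathbb L_{j+1}$ is the splitting field over $\mathbb L_j$ of finitely many polynomials of degree at most $k$, so its group embeds in a power of $S_k$. Every simple section of $\Gamma$ is therefore a section of $S_k$. For $M\ge5$ the alternating group has order $M!/2>(M-1)!$, so $k\ge M$. For $M=2,3$ use the cyclic group of order $M$.
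\end{proof}
The exception is needed, since a quartic is solved by quadratics and a cubic.

\section{Main Results}
\subsection{Eigenvalues in a General Network Topology}
\begin{theorem}\label{main}
For every topology, every assignment of types and every $H\neq0$, the following hold.
\begin{enumerate}
\item $\omega\le nd_h\le nd$.
\item $d_h=d$ if $h\ge d+2$.
\item If $h\le n/2$ or $h\ge2d+5$, then $S_{nd_h}$ is a section of $\Gamma$. Hence $\omega=nd_h$, unless $nd_h=4$.
\end{enumerate}
In particular, if $n\ge4d+8$, then $\omega=nd_h$ for every $H\ne0$.
\end{theorem}

The proof uses four lemmas. The first two describe the factors of $\Psi$, and the other two produce symmetric groups.

\begin{lemma}\label{schur}
The irreducible factors of $\Psi$ and of $\Phi_h$ have the same weights. If $\Phi_1$ is irreducible, then so is every $\Phi_k$.
\end{lemma}
\begin{proof}
Multiplying $H$ and all $X_a$ on the left and right by fixed invertible matrices preserves weights, so let $H=\diag(I_h,0)$. Partition $X_a$ accordingly and put $\hat X_a=X_a^{11}-X_a^{12}(X_a^{22})^{-1}X_a^{21}$. Then
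\[
\Psi(X)=\prod_a(\det X_a^{22})^{N_a}\,\Phi_h(\hat X).
\]
After the $\det X_a^{22}$ are inverted, $X_a^{11}\mapsto\hat X_a$ is an automorphism of the polynomial ring. If $h<n$, none of these determinants divides $\Psi$, as its leading form shows. So the irreducible factors $\psi$ of $\Psi$ and $\phi$ of $\Phi_h$ correspond through $\psi=c\prod_a(\det X_a^{22})^{e_a}\phi(\hat X)$. Now $\hat X_a$ is homogeneous of degree one and $\det\hat X_a=\det X_a/\det X_a^{22}$. Comparing leading forms shows that $\psi$ and $\phi$ have the same weight.

For the second assertion, restrict to diagonal matrices $X_a=\diag(x_a^1,\dots,x_a^k)$. Then $\Phi_k$ becomes $\prod_j\Phi_1(x^j)$. A nonconstant factor of $\Phi_k$ has leading form $c\prod_{j,a}(x_a^j)^{\delta_a}$ there, so it involves every group of variables $x^j$. It is then divisible by every $\Phi_1(x^j)$ and has weight $N$.
\end{proof}

\begin{lemma}\label{linear}
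If the topology is irreducible and $k\ge N+2$, then $\Phi_k$ is irreducible.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the span of the $P_a$, and put $\Lambda_{ji}=\sum_a(X_a)_{ji}P_a$. A kernel vector of the matrix defining $\Phi_k$ is a list $v_1,\dots,v_k\in\C^N$ with $\sum_i\Lambda_{ji}v_i=Cv_j$ for all $j$. Restrict to Hessenberg matrices, so that $\Lambda_{ji}=0$ for $i>j+1$, and take every $\Lambda_{j,j+1}$ invertible. The first $k-1$ equations become
\[
v_{j+1}=\Theta_{j0}Cv_j+\sum_{i=1}^j\Theta_{ji}v_i ,
\]
where $\Theta_j=(\Theta_{j0},\dots,\Theta_{jj})\in\mathcal P^{j+1}$ is arbitrary with $\Theta_{j0}$ invertible. Thus $v_j=R_jv$ for matrices $R_j$, where $v=v_1$. For fixed $\Theta$, block elimination shows that $\Phi_k$ is a nonzero constant times $\det E$, where
\[
E(\Lambda)=\sum_{i=1}^k\Lambda_{ki}R_i-CR_k,\qquad \Lambda=(\Lambda_{k1},\dots,\Lambda_{kk})\in\C^{tk}.
\]
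Every nonconstant factor of $\Phi_k$ involves the last rows of the $X_a$, already on diagonal matrices. For generic $\Theta$, a factorization of $\Phi_k$ therefore gives a factorization of $\det E$. So it suffices to prove that $\det E$ is irreducible when $\Theta_1,\Theta_2,\dots$ are chosen generically in turn.

Put $W_j(v)=\mathcal Pv_1+\dots+\mathcal Pv_j$. For $j\ge2$ we have $W_j(v)=W_{j-1}(v)+\mathcal PCv_{j-1}$. This space does not depend on $\Theta_{j-1}$, and $v_j$ runs through a dense subset of it as $\Theta_{j-1}$ varies. For a row vector $\ell\ne0$ and $i\ge0$, put
\[
K_\ell^i=\{x:\ \ell P_{a_0}CP_{a_1}\cdots CP_{a_r}x=0\text{ for all }r\le i\text{ and all }a_0,\dots,a_r\}.
\]
Then $K^{i+1}_\ell$ is the largest typed subspace $W$ with $W+CW\subseteq K_\ell^i$. By irreducibility these spaces decrease strictly until they vanish, so $\dim K_\ell^i\le\max(N-1-i,0)$. Define closed subsets of $\PP^{N-1}\times\PP^{N-1}$ by
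\[
\mathcal B_j^i=\{([\ell],[v]):\ W_j(v)\subseteq K_\ell^i\}.
\]
We claim that
\begin{equation}\label{dimB}
\dim\mathcal B_j^i\le2N-1-i-j\qquad(i\ge0,\ 2\le j\le k).
\end{equation}
For $j=2$ this follows from $v\in K_\ell^i$. Assume it for $j$ and all $i$. We have $\mathcal B_{j+1}^i\subseteq\mathcal B_j^i$, and the larger set does not depend on $\Theta_{j-1}$. Let $Y$ be one of its components. If $Y\subseteq\mathcal B_j^{i+1}$, then $\dim Y\le2N-2-i-j$. Otherwise $Y$ has a point with $CW_j(v)\not\subseteq K_\ell^i$. For generic $\Theta_{j-1}$ this point has $Cv_j\notin K^i_\ell$, so it is not in $\mathcal B^i_{j+1}$. Hence $\dim(Y\cap\mathcal B_{j+1}^i)\le\dim Y-1$. Only finitely many pairs $(i,Y)$ occur, and \eqref{dimB} follows for $j+1$.

In particular $\dim\mathcal B_k^0\le N-3$. The set $\mathcal B_k^0$ consists of the pairs with $\ell W_k(v)=0$. So the points $[v]$ for which $W_k(v)$ has codimension $c\ge1$ form a set of dimension at most $N-2-c$. The linear part of $\Lambda\mapsto E(\Lambda)v$ has image $W_k(v)$. The pairs $(\Lambda,[v])$ with $E(\Lambda)v=0$ and $v$ not free therefore have dimension at most
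\[
(N-2-c)+tk-(N-c)=tk-2 .
\]
Lemma \ref{det} completes the proof.
\end{proof}

\begin{lemma}\label{low}
Let $U_a\in\C^{n\times k}$ and $V_a\in\C^{k\times n}$ have rank $k$ and satisfy $V_aU_a=0$. Suppose that $c_{ij}V_{\tau(i)}HU_{\tau(j)}=c'_{ij}I_k$ for all $i,j$, and let $\Phi'_k$ be the polynomial of the topology $C'=[c'_{ij}]$. If $\Phi'_k$ has an irreducible factor $\phi$ of weight $\delta$, then $S_{n\delta}$ is a section of $\Gamma$.
\end{lemma}
\begin{proof}
The hypothesis implies $2k\le n$. With matrices $\alpha_a,\beta_a$ of $k^2$ indeterminates each, put
\[
Q_a(s)=\diag(s^{n-2k+2},s^2,\dots,s^2)+s\alpha_a+\beta_a .
\]
Let $\partial$ be the time derivative, and write the equation $Q_a(\partial)y=u$ in first order form with state matrix $A_a^0$ of order $n$. Order the state so that its first $k$ entries are $y$ and its last $k$ entries are the highest derivatives that occur in it. The input $u$ then enters through the last $k$ entries.

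Choose an invertible $T_a$ whose first $k$ columns are $U_a$ and with $V_aT_a=[\,0\ \ I_k\,]$. Put $g_a=T_a\diag(\varepsilon^{-1}I_k,I_{n-2k},\varepsilon I_k)$ and substitute $A_a=\varepsilon^{-2}g_aA_a^0g_a^{-1}$. Then $\varepsilon^2F$ is similar to the matrix with diagonal blocks $A^0_{\tau(i)}$ and coupling blocks
\[
c_{ij}\,(\varepsilon g_{\tau(i)}^{-1})\,H\,(\varepsilon g_{\tau(j)}).
\]
These are polynomial in $\varepsilon$. At $\varepsilon=0$ they equal $c'_{ij}I_k$ in the lower left corner and vanish elsewhere. So at $\varepsilon=0$ we obtain the state matrix of the system $Q_{\tau(i)}(\partial)y_i=\sum_jc'_{ij}y_j$, whose characteristic polynomial is $\Phi'_k(Q(s))$. By Lemma \ref{galois}(1), applied twice, the Galois group of $\phi(Q(s))$ is a section of $\Gamma$.

For each $r$, the polynomial $\Phi'_k$ has degree $N$ in the $r$th rows of $X_1,\dots,X_t$ taken together. Each irreducible factor has degree at least its weight in these variables, and the weights add up to $N$, so equality holds. The row degrees of $Q_a$ add up to $n$. Hence a factor of weight $\delta$ has degree at most $n\delta$ in $s$ after the substitution. The product is monic of degree $Nn$, so $\phi(Q(s))$ has degree exactly $n\delta$ and a constant leading coefficient. Now apply Lemma \ref{curve}.
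\end{proof}

\begin{lemma}\label{glue}
Suppose that $H$ is similar to a block upper triangular matrix with two diagonal blocks $H',H''$. If the polynomials $\Psi',\Psi''$ formed with $H',H''$ are irreducible, then $\Gamma=S_{Nn}$.
\end{lemma}
\begin{proof}
We may take $H$ in this form, with off-diagonal block $H_{12}$. Put
\[
A_a=\begin{bmatrix}A_a'&Y_a\\ \varepsilon Y_a'&A_a''\end{bmatrix},
\qquad\text{so that}\qquad
F=\begin{bmatrix}F'&E_{12}\\ \varepsilon E_{21}&F''\end{bmatrix}
\]
after reordering coordinates. Here $E_{12}=\sum_aP_a\otimes Y_a+C\otimes H_{12}$ and $E_{21}=\sum_aP_a\otimes Y_a'$. At $\varepsilon=0$ we have $\chi=\chi'\chi''$, with irreducible factors in disjoint sets of parameters. So loops inside $\varepsilon=0$ act transitively on the pairs formed by a root of $\chi'$ and a root of $\chi''$. The transpositions of all such pairs generate $S_{Nn}$. It therefore suffices to find one of them in $\Gamma$.

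Let $Z'=\{A':\chi'(0)=0\}$ and $Z''=\{A'':\chi''(0)=0\}$. Both are irreducible. We claim that a generic point of $Z'\times Z''$ has the following properties.
\begin{itemize}
\item[(a)] $\chi'$ and $\chi''$ have simple roots.
\item[(b)] They have no common nonzero root.
\item[(c)] For suitable $Y,Y'$, both $\ell'E_{12}r''$ and $\ell''E_{21}r'$ are nonzero, where $\ell',r'$ and $\ell'',r''$ are the left and right null vectors of $F'$ and $F''$.
\end{itemize}
Condition (a) is Zariski open. Where it holds, (b) and each half of (c) are open too, as one sees from resultants and adjugates. It is thus enough to satisfy them separately. Subtracting $\mu I$ from every $A_a'$ shifts the eigenvalues of $F'$ by $-\mu$ and preserves its eigenvectors. Shifting a generic $F'$ and $F''$ gives (a). If some $c\ne0$ were a root of $\chi'$ on all of $Z'$, repeated shifts would make every positive multiple of $c$ a root. So a generic $A'\in Z'$ avoids any finite set of nonzero roots, which gives (b). For (c), fix $\ell'$ and choose $Y$ with $\ell'E_{12}\ne0$. The eigenvectors of a generic $F''$ form a basis, so $\ell'E_{12}$ does not annihilate all of them. Shift the eigenvalue of such an eigenvector to zero. The other half of (c) is proved in the same way.

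At such a point, with $\varepsilon=0$, the only multiple root of $\chi$ is the double root $0$. Moreover
\[
\frac{\partial\chi}{\partial\varepsilon}\Big|_{\varepsilon=0}
=-\tr\big(\adj(sI-F')\,E_{12}\,\adj(sI-F'')\,E_{21}\big).
\]
At $s=0$ this is a nonzero multiple of $(\ell'E_{12}r'')(\ell''E_{21}r')$. By Lemma \ref{galois}(3), a small loop exchanges the two roots near $0$. Take its base point in $\varepsilon=0$. Then one of these roots belongs to $\chi'$ and the other to $\chi''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{schur}, the irreducible factors of $\chi$ have degree at most $nd_h$. Their companion matrices give part 1. Part 2 is Lemma \ref{linear}, applied to a block of size $d$.

Let $h\le n/2$. The column space of a generic $U\in\C^{n\times h}$ meets both the kernel and the image of $H$ trivially. So $[\,U\ \ HU\,]$ has rank $2h$, and there is a matrix $V$ with $VU=0$ and $VHU=I_h$. Lemma \ref{low}, with $U_a=U$, $V_a=V$ and $C'=C$, shows that $S_{nd_h}$ is a section of $\Gamma$.

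Let $h\ge2d+5$, and put $H$ in Jordan form. The rank of its leading $j\times j$ block grows by at most one with $j$. Cut $H$ where this rank equals $d+2$. The off-diagonal block has rank at most one, so the second diagonal block has rank at least $d+2$. By Lemmas \ref{schur} and \ref{linear}, a block of the topology of size $d$ satisfies the hypothesis of Lemma \ref{glue}. The corresponding factor of $\chi$ has Galois group $S_{nd}$, which is a quotient of $\Gamma$.

Lemma \ref{tower} completes part 3. If $n\ge4d+8$, every $h$ lies in one of the two ranges.
\end{proof}

The first example shows that the spectral formula of \cite{AG} can hold without any admissible $T$. It also shows that the restriction on $h$ in part 3 cannot be removed altogether.

\begin{example}\label{ex1}
Let the four nodes have types $1,2,2,1$, and let
\[
C=\begin{bmatrix}0&1&0&-1\\1&0&0&0\\0&1&0&-1\\0&0&1&0\end{bmatrix}.
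\]
Nodes $1$ and $3$ both receive the signal $x_2-x_4$. Eliminating along the two branches gives
\[
\Psi=(\det X_1\det X_2)^2\det(I-R_2R_1+R_1R_2),\qquad R_a=X_a^{-1}H .
\]
Write $\chi_a=\det(sI-A_a)$.
\begin{itemize}
\item We have $\Phi_1=x_1^2x_2^2$, so $C$ is nilpotent and $d_1=1$. For every $H$ of rank one, $\chi=\chi_1^2\chi_2^2$. This is the formula of \cite{AG} with all $\lambda_i=0$.
\item For matrices of order two, $\adj X=(\tr X)I-X$. Hence $\Phi_2=p^2+q$, where $p=\det X_1\det X_2$ and $q=\det(X_1X_2-X_2X_1)$. At $X_1=\diag(1,0)$, the polynomial $q$ is the product of the off-diagonal entries of $X_2$. So $q$ is not a square and, by symmetry, it is coprime to $p$. Thus $z^2p^2+q$ is irreducible. Since $\Phi_2(zX_1,X_2)=z^2(z^2p^2+q)$, so is $\Phi_2$. Therefore $d_2=d=4$, and $\omega=4n$ whenever $h=2$ and $n\ge4$.
\item For $n=2$ and $H=I$ we get $\chi=\chi_1^2\chi_2^2+\det(A_1A_2-A_2A_1)$. This polynomial is irreducible of degree $nd_2=8$. However, one square root splits it into two quartics, so $\omega\le3$.
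\end{itemize}
\end{example}

The second example shows that the bound $d+2$ in part 2 has the right order.

\begin{example}\label{ex2}
Take a directed path $p_1\to\dots\to p_{2k-1}$ of nodes of type $1$. Add nodes $y_1,\dots,y_k$ of type $2$, with edges $p_{k-1+i}\to y_i\to p_i$. All weights are one, and $N=3k-1$.

A nonzero typed invariant subspace contains a nonzero vector of type $1$, because $P_1C$ is injective on vectors of type $2$. Shifting this vector along the path gives the coordinate vector of $p_{2k-1}$. We then obtain those of $y_k$, of $p_k,\dots,p_{2k-1}$, of all $y_i$, and of $p_1,\dots,p_{k-1}$. So $d=3k-1$.

Let $h<k$, and take matrices of order $h$ with $X_1$ invertible and $X_2\eta=0$, where $\eta\ne0$. Place $c_i\eta$ at $y_i$ and zero at $p_{k+1},\dots,p_{2k-1}$. The equations of $p_1,\dots,p_k$ determine the vectors at those nodes linearly in $c\in\C^k$. As $h<k$, some $c\neq0$ makes the vector at $p_k$ vanish, and then all the other equations hold. Hence $\det X_2$ divides $\Phi_h$. Thus $\omega\le nd_h<nd$ for every $h<(d+1)/3$.
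\end{example}

\subsection{Controllability in a General Network Topology}
Theorem \ref{main} limits the tests that compute all eigenvalues of $F$, as the test in \cite{AG} does. Kalman's rank condition needs no eigenvalues, so a bound on all criteria must take another form. The criterion of \cite{AG} has the further advantage that it splits into separate conditions. For one scalar input, each of them involves at most two node matrices. We show that such a splitting can be impossible.

In this subsection $C$, $H$ and $B$ are real, and
\[
\gamma=\sum_{a=1}^t\lfloor N_a^2/4\rfloor .
\]
Thus $\gamma=0$ when all nodes have different types. Write a row vector $\xi=(\xi_1,\dots,\xi_N)$ as the $N\times n$ matrix $\Xi$ with rows $\xi_i$. With $X_a=\mu I-A_a$, the equation $\xi F=\mu\xi$ reads
\begin{equation}\label{eig}
\sum_aP_a\Xi X_a=C^T\Xi H ,
\end{equation}
and $\xi G=0$ reads $D\Xi B=0$. Call $\Xi$ \emph{full} if its rows of each type are linearly independent. For a full $\Xi$, equation \eqref{eig} imposes $Nn$ independent affine conditions on $X$.

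\begin{lemma}\label{count}
Let the topology be irreducible. The solutions $(X,[\Xi])$ of \eqref{eig} with $\Xi$ not full form a set of dimension at most $tn^2-1-(h-\gamma)$. In particular, $\Psi$ is irreducible if $h>\gamma$.
\end{lemma}
\begin{proof}
Let $W$ be the smallest typed subspace containing the columns of $\Xi$, and let $w=\dim W$. Then $0<w<N$, and $W$ varies in finitely many products of Grassmannians, each of dimension at most $\gamma$. By irreducibility, $W^\circ=\{x\in W:C^Tx\in W\}$ is a proper subspace of $W$. By \eqref{eig}, the columns of $\Xi H$ lie in $W^\circ$. For fixed $W$, this confines $\Xi$ to a linear space of dimension at most $nw-h$. For fixed $\Xi$, the linear map $X\mapsto\sum_aP_a\Xi X_a$ has rank $nw$. The total dimension is therefore at most
\[
\gamma+(nw-h-1)+(tn^2-nw).
\]
The last assertion follows from Lemma \ref{det}, applied to the transposed matrix.
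\end{proof}

By an \emph{algebraic condition} we mean the requirement that finitely many given polynomials in the entries of $A_1,\dots,A_t$ do not all vanish. Examples are full rank conditions, the controllability of a pair $(A_a+\lambda H,B)$, and the absence of a common eigenvalue.

\begin{theorem}\label{ctrl}
Let the topology be irreducible, let $\rho=\rank G\ge1$, and suppose that $h>\gamma+\rho$. Then the set $\mathcal U$ of complex tuples $(A_1,\dots,A_t)$ for which $(F,G)$ is uncontrollable is a proper irreducible variety whose real points are Zariski dense.

Consequently, suppose that for real node matrices the network is controllable if and only if finitely many algebraic conditions all hold. Then one of these conditions is by itself equivalent to controllability, and it involves all $t$ node matrices.
\end{theorem}
\begin{proof}
The set $\mathcal U$ is algebraic by Kalman's rank condition. We first show that, for any type $a$ and any values of the other node matrices, some $A_a$ gives a point of $\mathcal U$. Choose $\mu$ outside the spectrum of the principal submatrix of $F$ on the nodes of the other types. Their equations in \eqref{eig} then express their rows of $\Xi$ linearly in terms of the $N_a\times n$ block $\Xi_a$. The equation $D\Xi B=0$ imposes at most $\rho$ linear conditions on $\Xi_a$. Since $n\ge h\ge\gamma+\rho+1\ge N_a+\rho$, the matrices $\Xi_a$ with dependent rows have codimension $n-N_a+1>\rho$. So we can choose $\Xi_a$ with independent rows and solve the remaining equations for $X_a$.

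Let $\mathcal W$ be the set of solutions $(X,[\Xi])$ of \eqref{eig} with $D\Xi B=0$. It is defined by $Nn$ equations in $\C^{tn^2}\times\PP^{Nn-\rho-1}$, so each of its components has dimension at least $tn^2-\rho-1$. By Lemma \ref{count}, the points with $\Xi$ not full form a set of smaller dimension. Hence the points with $\Xi$ full are dense in $\mathcal W$. They form an affine bundle over an open subset of $\PP^{Nn-\rho-1}$, defined over the reals. Thus $\mathcal W$ is irreducible of dimension $tn^2-\rho-1$, and its real points are dense. By Lemma \ref{pbh}, $\mathcal U$ is the image of $\C\times\mathcal W$ under $A_a=\mu I-X_a$. This proves the first assertion.

Let $\mathcal U_1,\dots,\mathcal U_r$ be the varieties on which the given conditions fail. Their real points together are exactly the real points of $\mathcal U$. By density and irreducibility, $\mathcal U\subseteq\mathcal U_j$ for some $j$. So condition $j$ is equivalent to controllability. If its polynomials did not involve $A_a$, they would vanish identically by the first paragraph. Every real tuple would then be uncontrollable, which is impossible because $\mathcal U$ is proper.
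\end{proof}

When all nodes have different types and there is one scalar input, the theorem applies to every strongly connected network with $h\ge2$. This bound on $h$ is sharp.

\begin{example}
Take the directed cycle $1\to2\to\dots\to N\to1$ with unit weights and $N\ge3$ different types. Let only node $1$ be controlled, and let $B=b$ and $H=bc$ for a nonzero column $b$ and a nonzero row $c$. The edge into node $1$ is a state feedback and may be deleted, which leaves a series connection; compare \cite{Callier}. Each $(A_i,b)$ must be controllable. Given this, put $q_i=\det(sI-A_i)$ and $p_i=c\adj(sI-A_i)b$. The system takes the form $q_1(\partial)z_1=u$ and $q_j(\partial)z_j=p_{j-1}(\partial)z_{j-1}$ for $j\ge2$. It is controllable exactly when the maximal minors $p_1\cdots p_{k-1}q_{k+1}\cdots q_N$ of the last $N-1$ equations have no common zero. This holds if and only if $p_i$ and $q_j$ are coprime for all $i<j$. So a criterion involving two nodes at a time exists.
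\end{example}

\subsection{Special Network Topologies}
For some common topologies the restriction on $h$ in Theorem \ref{main} disappears.

\begin{theorem}\label{all}
If $\Phi_1$ is irreducible, then $\Gamma=S_{Nn}$ for every $n\ge2$ and every $H\ne0$. If also $Nn\neq4$, then $\omega=Nn$, and no computation of smaller order contains even one eigenvalue of $F$.
\end{theorem}
\begin{proof}
If $H$ is not scalar, there are a column $U$ and a row $V$ with $VU=0$ and $VHU=1$. Apply Lemma \ref{low} with $k=1$. If $H$ is scalar, apply Lemmas \ref{schur} and \ref{glue}. Since $\chi$ is irreducible, the Galois closure of a computation that contains one eigenvalue contains all of them. The proof of Lemma \ref{tower} then applies.
\end{proof}

\begin{corollary}
Let all nodes have different types, and let $n\ge2$ and $H\ne0$. Then $d$ is the size of the largest strongly connected component, and $\omega=nd$ unless $nd=4$.
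\end{corollary}
\begin{proof}
The typed subspaces are the coordinate subspaces, so the blocks are the strongly connected components. The polynomial $\Phi_1$ of each block is irreducible by Lemma \ref{count} with $n=h=1$ and $\gamma=0$. (This fact is known; see Schneider \cite{Schneider}.) Apply Theorem \ref{all} to a largest block.
\end{proof}

\begin{corollary}
Let node $1$ have one type and all other nodes a second type. Suppose that $C$ has no eigenvalue in common with the matrix $C_{(1)}$ obtained by deleting its first row and column. Then $\Gamma=S_{Nn}$ for every $n\ge2$ and every $H\neq0$.
\end{corollary}
\begin{proof}
We have $\Phi_1=\det(x_2I-C)+(x_1-x_2)\det(x_2I-C_{(1)})$. This is linear in $x_1$ with coprime coefficients, so it is irreducible.
\end{proof}

The hypothesis holds for an undirected path with node $1$ at one end, by the three-term recurrence for tridiagonal determinants. With identical nodes this network has $\omega\le n$. Changing one node removes every possibility of reduction, provided $n\ge2$ and $Nn\ne4$.

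Finally, for undirected networks the hypothesis of \cite{AG} cannot be weakened at all.

\begin{theorem}
Let $C$ be real and symmetric, let $n\ge3$, and let $H\ne0$. If no edge joins nodes of different types, then $C$ is diagonalized by a matrix commuting with every $P_a$, and $\omega\le n$. Otherwise $\omega\ge2n$.
\end{theorem}
\begin{proof}
In the first case, diagonalize $C$ on each type separately. In the second, suppose that an edge joins type $1$ to another type. We use Lemma \ref{low} with $k=1$. If $H$ is not scalar, we can take $C'=C$, as in the proof of Theorem \ref{all}. If $H=\eta I$, let $e_1,e_2$ be the first two unit columns and take
\[
U_1=e_1,\quad V_1=e_2^T/\eta,\qquad U_a=e_2,\quad V_a=e_1^T/\eta\quad(a\ne1).
\]
Then $C'$ keeps exactly the edges between type $1$ and the other types. In both cases $C'$ is real and symmetric and has an edge between different types.

It suffices to show that $\Phi'_1$ has an irreducible factor of weight at least two. This is a form of the theorem of Motzkin and Taussky \cite{MT} on Hermitian pairs with property L. If there is no such factor, then $\Phi'_1=\prod_i(x_{\tau(i)}-\lambda_i)$. Setting all $x_a$ equal shows that the $\lambda_i$ are the eigenvalues of $C'$. Taking the coefficient of $\prod_{b\ne a}x_b^{N_b}$ shows that those with $\tau(i)=a$ are the eigenvalues of the diagonal block $C'_{aa}$. Hence $\tr(C')^2=\sum_a\tr(C'_{aa})^2$. By symmetry, all entries of $C'$ between different types vanish, a contradiction. Lemmas \ref{low} and \ref{tower} now give $\omega\ge2n$.
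\end{proof}

\section{Conclusion and future work}
For generic node matrices, the least order of eigenvalue problems that yields the spectrum of a heterogeneous network is $nd_h$, provided $h\le n/2$ or $h\ge2d+5$, and $nd_h\ne4$. For undirected networks with $n\ge3$, the reduction of \cite{AG} to order $n$ is possible only in the class for which it was proved. These bounds concern exact computation and do not restrict iterative approximation.

Three questions remain open. The value of $\omega$ is not determined in general for $n/2<h<2d+5$, where Example \ref{ex1} shows that the formula can fail. The least rank that guarantees $d_h=d$ lies between $(d+1)/3$ and $d+2$ when $d\equiv2\pmod3$, and its exact value is unknown. Finally, the quantity $\gamma$ in Theorem \ref{ctrl} can be quadratic in $N$, and we do not know whether a linear bound suffices there.

\end{document}
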